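\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{D-Iteration: a telescoping proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note gives a simpler proof of the convergence theorem of Hong, Huynh and Mathieu for D-Iteration (DI). On a finite graph with damping $0<d<1$, if every node is selected infinitely often, then DI converges to the PageRank vector, and its $L_1$ error is at most the remaining fluid divided by $1-d$. We obtain both the existence of the limit and the error bound from a single telescoping sum. The proof uses no matrix series, no positivity or monotonicity of the iterates, and no division of time into rounds.
\end{abstract}

\section{Introduction}

PageRank \cite{PBMW} scores the nodes of a directed graph by the solution of a linear system. On large graphs the system is solved iteratively, and it is useful to be able to treat the nodes one at a time, in any order.

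D-Iteration (DI) \cite{H12,HHM} is a method of this kind. Each node holds some fluid. When selected, it records that fluid and forwards a fraction $d$ of it along its outgoing edges. The main theorem of Hong, Huynh and Mathieu \cite[Theorem~1]{HHM} has two parts: the records converge to PageRank if every node is selected infinitely often, and the remaining fluid then bounds the error at each step.

Their proof treats the two parts by different arguments. The simplest earlier proof that we know, due to Hong, Mathieu and Burnside \cite{HMB}, is shorter for the first part, but the second must still be added to it. Both start from the solution, written with an inverse matrix, and compare the iterates with it.

We measure instead the length of the path that the iterates follow. A step of length $\ell$ destroys at least $(1-d)\ell$ units of fluid, so the length still to be travelled is at most the remaining fluid divided by $1-d$. This one fact gives both a limit and the error bound, and it only remains to identify the limit. The one-step inequality is known (Section~\ref{sec:residual}). Our contribution is to observe that its sum replaces most of the earlier proofs.

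Section~\ref{sec:problem} fixes the notation and reviews earlier arguments. Section~\ref{sec:di} defines DI, proves the theorem, and applies the same proof to greedy schedulers, graph updates and nonlinear $L_1$ contractions. Section~\ref{sec:comparison} compares the proofs, and Section~\ref{sec:conclusion} sums up.

\section{The convergence problem}\label{sec:problem}

We first state the equation, then describe the known ways of analysing its solution node by node. None of the results cited here is used in our proofs.

\subsection{Definition}

Consider a graph on the nodes $1,\ldots,n$, and let $P_{i,j}\geq 0$ be the share of its importance that node $j$ passes to node $i$. The matrix $P$ is \emph{substochastic}: each column sums to at most $1$. In particular, dangling nodes and loops are allowed. Given a damping factor $0<d<1$ and a probability vector $Z$, the PageRank equation is
\begin{equation}\label{eq:pr}
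x=dPx+(1-d)Z.
\end{equation}

We write $|v|=\sum_i|v(i)|$ for the $L_1$ norm, $e_i$ for the $i$-th basis vector and $I$ for the identity matrix. The only property of $P$ that we need is that, for all $v\in\mathbb{R}^n$,
\begin{equation}\label{eq:norm}
|Pv|\leq\sum_j|v(j)|\sum_iP_{i,j}\leq|v|.
\end{equation}

\subsection{Rounds}

The proof in \cite{HHM} starts from a balance equation, \eqref{eq:balance} below. It solves this equation for the vector of records and expands $(I-dP)^{-1}$ as a power series, which yields the error bound. It then cuts time into \textbf{rounds}, during each of which every node is selected. The fluid of a node is non-negative and cannot decrease while the node waits, so each round multiplies the total fluid by at most $d$.

This approach has the merit of giving a rate per round. Its cost is two separate estimates, one of which follows each node up to its first selection in a round.

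\subsection{Monotone convergence}

The proof of \cite[Theorem~4]{HMB} replaces rounds by \textbf{monotonicity}. Since the fluid is non-negative, the records are non-decreasing. Since $(I-dP)^{-1}$ exists and is non-negative, the balance equation bounds them by the solution. They therefore converge, and as every node is selected infinitely often, the fluid must vanish. Signed fluid is handled by splitting it into positive and negative parts.

We keep the last step of this argument, which identifies the limit. The steps before it give no distance to the limit, so the error bound requires a further estimate, such as the series computation of \cite[Theorem~2]{H12}.

\subsection{Decrease of the residual}\label{sec:residual}

The fluid is the \textbf{residual} of \eqref{eq:pr}, and its $L_1$ norm drops in proportion to the amount diffused. This is inequality \eqref{eq:key} below. For PageRank it goes back at least to McSherry \cite{McS}. Andersen, Chung and Lang \cite{ACL} add up such drops to bound the running time of their push algorithm. Frommer and Szyld \cite[proof of Theorem~4]{FS} establish a signed and weighted version, from which they derive rates for random and greedy orders.

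Bounding the length of a step by the drop of a potential is also a classical device. It is the hypothesis of Caristi's fixed point theorem \cite{Car}, and it gives a well-known telescoping proof of Banach's contraction principle. Our proof applies this device to updates of a single coordinate.

\subsection{Other approaches}

The records of DI evolve as a Gauss--Seidel iteration in a free order \cite[Theorem~2]{HMB}. Their convergence can thus be deduced from the theorem of Chazan and Miranker on chaotic relaxation \cite{CM}, which moves the work into a more general result. Ozdaglar, Shah and Yu \cite{OSY} prove the convergence of a related push method by counting weighted walks.

\section{D-Iteration by telescoping}\label{sec:di}

\subsection{Definition}

A \emph{scheduler} is a sequence of nodes $i_1,i_2,\ldots$ It is \emph{fair} if it contains every node infinitely often. We argue on one sequence at a time, so it does not matter whether the sequence is fixed, random or chosen during the run.

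DI maintains a \emph{history} $H_k$ (the records) and a \emph{fluid} $F_k$, starting from $H_0=0$ and $F_0=(1-d)Z$. Let
\[
D_k=F_{k-1}(i_k)\,e_{i_k}
\]
be the fluid diffused at step $k\geq1$. The iteration of \cite{HHM} reads
\begin{align}
H_k&=H_{k-1}+D_k,\label{eq:H}\\
F_k&=(F_{k-1}-D_k)+dPD_k.\label{eq:F}
\end{align}

\subsection{Convergence}

Here is Theorem~1 of \cite{HHM}, in full.

\begin{theorem}\label{thm:main}
Let $P$ be substochastic, $0<d<1$, and $Z$ a probability vector. For every fair scheduler, $H_k$ converges to the unique solution $x=(1-d)(I-dP)^{-1}Z$ of \eqref{eq:pr}, and for all $k\geq0$,
\begin{equation}\label{eq:bound}
|x-H_k|\leq\frac{|F_k|}{1-d}.
\end{equation}
\end{theorem}

\begin{proof}
Subtracting $D_k$ from $F_{k-1}$ erases one entry, so $|F_{k-1}-D_k|=|F_{k-1}|-|D_k|$. By \eqref{eq:F} and \eqref{eq:norm},
\begin{equation}\label{eq:key}
|F_k|\leq|F_{k-1}|-(1-d)|D_k|.
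\end{equation}
This telescopes to $\sum_{m>k}|D_m|\leq|F_k|/(1-d)$. Hence $H_k=D_1+\dots+D_k$ converges, and its limit $x$ satisfies \eqref{eq:bound}.

Summing \eqref{eq:F} over the first $k$ steps gives
\begin{equation}\label{eq:balance}
F_k=(1-d)Z+dPH_k-H_k,
\end{equation}
so $F_k$ tends to $(1-d)Z+dPx-x$. This limit is zero: by fairness, each node $i$ has $F_k(i)=D_{k+1}(i)$ for infinitely many $k$, and $D_k\to0$. Thus $x$ solves \eqref{eq:pr}.

Finally, $v=dPv$ implies $|v|\leq d|v|$, hence $v=0$. So $I-dP$ is invertible and the solution is unique. \qed
\end{proof}

The proof of the main theorem is now complete. Three of its features lead to the side results that follow:
\begin{itemize}
\item Fairness serves only to show that the limit of $F_k$ is zero.
\item The sign of the fluid plays no role.
\item Inequality \eqref{eq:key} needs a contraction, but not a linear one.
\end{itemize}

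\subsection{Schedulers}

The scheduler \texttt{DI-argmax} of \cite{HHM} always selects a node holding at least the average fluid. It need not be fair, but the same proof recovers \cite[Theorem~3]{HHM}.

\begin{theorem}
Let $P$, $d$, $Z$ and $x$ be as in Theorem~\ref{thm:main}. If a scheduler satisfies $|D_k|\geq|F_{k-1}|/n$ for all $k\geq1$, then
\[
|x-H_k|\leq\Big(1-\frac{1-d}{n}\Big)^k\quad\text{for all }k\geq0.
\]
\end{theorem}

\begin{proof}
As $|F_0|=1-d$, inequality \eqref{eq:key} gives $|F_k|\leq(1-d)\big(1-\frac{1-d}{n}\big)^k$. So $F_k\to0$, which replaces fairness in the proof of Theorem~\ref{thm:main}. Now apply \eqref{eq:bound}. \qed
\end{proof}

\subsection{Update equation}

When the graph changes, \cite[Theorem~4]{HHM} keeps the history and corrects the fluid. The corrected fluid may have negative entries. Our argument covers this case without separating the signs.

\begin{theorem}
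Let $P$, $d$ and $Z$ be as in Theorem~\ref{thm:main}, and let $P'$ be another substochastic $n\times n$ matrix. After any $k_0$ steps of DI, run \eqref{eq:H}--\eqref{eq:F} with $P'$ and a fair scheduler, starting from
\[
H'_0=H_{k_0},\qquad F'_0=F_{k_0}+d(P'-P)H_{k_0}.
\]
Then $H'_k$ converges to the unique solution of $x'=dP'x'+(1-d)Z$, and $|x'-H'_k|\leq|F'_k|/(1-d)$ for all $k\geq 0$.
\end{theorem}

\begin{proof}
By \eqref{eq:balance} at step $k_0$, we have $F'_0=(1-d)Z+dP'H'_0-H'_0$. Summing \eqref{eq:F} along the new run therefore gives $F'_k=(1-d)Z+dP'H'_k-H'_k$, which is \eqref{eq:balance} for that run. The proof of Theorem~\ref{thm:main} now applies, with $H'_k=H'_0+D'_1+\dots+D'_k$. \qed
\end{proof}

\subsection{Nonlinear diffusion}

Equation \eqref{eq:balance} says that $F_k=T(H_k)-H_k$ for the map $T(h)=dPh+(1-d)Z$. Taking this as the definition of the fluid, we may use any $L_1$ contraction.

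\begin{theorem}\label{thm:nonlinear}
Let $0<d<1$, and let $T:\mathbb{R}^n\to\mathbb{R}^n$ satisfy $|T(u)-T(v)|\leq d|u-v|$ for all $u,v$. Given $H_0\in\mathbb{R}^n$ and a fair scheduler, define
\[
F_k=T(H_k)-H_k,\qquad H_{k+1}=H_k+F_k(i_{k+1})e_{i_{k+1}}\qquad(k\geq0).
\]
Then $H_k$ converges to the unique fixed point $x$ of $T$, and \eqref{eq:bound} holds.
\end{theorem}

\begin{proof}
With $D_k=H_k-H_{k-1}$, we have
\[
F_k=(F_{k-1}-D_k)+\big(T(H_k)-T(H_{k-1})\big).
\]
The last term has norm at most $d|D_k|$, so \eqref{eq:key} holds, and $H_k$ has a limit $x$ satisfying \eqref{eq:bound}. By continuity $F_k\to T(x)-x$, and fairness makes this limit zero as before. Two fixed points $x,y$ satisfy $|x-y|\leq d|x-y|$, so they coincide. \qed
\end{proof}

\section{Comparison of the proofs}\label{sec:comparison}

\subsection{Settings}

We compare what each argument needs to reach the whole of Theorem~\ref{thm:main}. The monotone proof of \cite{HMB} does not state \eqref{eq:bound}, so we complete it with the estimate of \cite{H12,HHM}. The comparison concerns the PageRank setting only: \cite{HMB} proves convergence for any non-negative matrix of spectral radius less than $1$ in place of $dP$.

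\subsection{Results}

Table~\ref{tab:steps} lists the ingredients.

\begin{table}[ht]
\centering
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}}
\label{tab:steps}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\hline
 & Rounds & Monotone & Telescoping\\
\hline
Balance equation \eqref{eq:balance} & yes & yes & yes\\
Invertibility of $I-dP$ & yes & yes & uniqueness only\\
Loss of fluid at each step & yes & no & yes\\
Limit along the visits to a node & no & yes & yes\\
Series or sign of $(I-dP)^{-1}$ & yes & yes & no\\
Non-negativity of the fluid & yes & yes & no\\
Entrywise monotonicity & yes & yes & no\\
Division of time into rounds & yes & no & no\\
Separate estimate for \eqref{eq:bound} & yes & yes & no\\
\hline
\end{tabular}
\end{table}

The earlier proofs are already short, and the saving lies mainly in the number of facts to establish. The monotone proof shows that the fluid is non-negative, that the inverse matrix is non-negative, and that the history is non-decreasing and bounded. It must then estimate the error. Summing \eqref{eq:key} replaces all four steps, because the error bound is the tail of the very series that proves convergence.

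Theorem~\ref{thm:nonlinear} confirms that these steps are not hidden in our argument. In that setting there is no matrix to invert and the history need not be monotone, yet the same proof works.

\section{Conclusion}\label{sec:conclusion}

We proved the convergence of D-Iteration for $0<d<1$ and any fair scheduler, together with its error bound, by summing the fluid recursion twice. Summed in norm, it shows that the history has a limit and bounds the distance to it. Summed as it stands, it shows, with fairness, that the limit is PageRank. The argument extends to signed fluid and to nonlinear $L_1$ contractions. It relies on the damping, and it does not address the case $d=1$.

\end{document}
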